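# The leading constant in Talagrand's inequality for β-heavy tails, with and without independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chamakh, Gobet and Liu proved a Talagrand inequality for the Orlicz function $\exp(\ln^\beta(1+x))-1$, and Adamczak and Kutek then described all the Orlicz functions for which such an inequality holds. Both results require independence and put an unspecified constant in front of the largest summand. We show that this constant can be taken equal to $1$ if and only if $\beta<2$, and we characterize this property among all Young functions of at least quadratic growth. For $\beta\ge2$ every constant larger than $1$ works: a Poisson law is extremal, and we find the exact asymptotics of the excess over $1$. We also characterize the Young functions for which independence can be dropped, once the mean norm of the sum is replaced by its conditional version. For β-heavy tails this is possible if and only if $\beta\le2$, and the optimal leading constant at the log-normal exponent $\beta=2$ is $1/(1-e^{-1/2})$.

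*MSC2020 subject classifications:* Primary 60E15; secondary 60B11, 60G42, 46E30

*Keywords:* heavy tails; Orlicz norm; Talagrand inequality; Hoffmann-Jørgensen inequality; optimal constant; martingale

## 1. Introduction

### 1.1. Sums of heavy-tailed variables

When a sum of heavy-tailed variables is unusually large, a single term is usually responsible. One therefore expects a norm that measures tails to give nearly the same value to the sum and to its largest term. This paper determines how accurate that expectation is, and how much of it survives under dependence.

Let $(Y_m)_{m\in[M]}$, where $[M]=\{1,\dots,M\}$, be random variables in a separable Banach space $(B,|\cdot|)$. We write

$$S_0=0,\qquad S_m=Y_1+\dots+Y_m,\qquad S^*=\max_{m\in[M]}|S_m|,\qquad Y^*=\max_{m\in[M]}|Y_m|.$$

### 1.2. Orlicz norm

A *Young function* is a convex function $\Psi:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. Its right derivative is denoted by $\Psi'$, and

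$$\|Y\|_\Psi=\inf\{c>0:\mathbb E\,\Psi(|Y|/c)\le1\}.$$

The β-heavy tails of Chamakh, Gobet and Liu [CGL] correspond to the Young functions

$$\Psi_\beta(x)=\exp\big((\ln(1+x))^\beta\big)-1,\qquad\beta>1 .$$

The value $\beta=2$ describes log-normal tails. We also use $\Psi_1(x)=x$.

Constants matter on this scale. If a bound on $\|Y\|_{\Psi_\beta}$ is too large by a factor $A>1$, the resulting bound on $\mathbb P(|Y|\ge t)$ loses the unbounded factor $\exp((\beta\ln A+o(1))(\ln t)^{\beta-1})$. For $\beta=2$ this is a power of $t$.

### 1.3. Talagrand inequalities: earlier work

For independent centered summands, we consider the inequality

$$\|S^*\|_\Psi\le A\,\|Y^*\|_\Psi+C\,\mathbb E|S_M|, \tag{1.1}$$

where $A,C\ge0$ depend only on $\Psi$. We call $A$ the *leading constant*. The inequality is often written with the smaller quantity $\|S_M\|_\Psi$ on the left, and all our lower bounds apply to that version too.

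In that form, (1.1) is due to Hoffmann-Jørgensen [HJ74] for powers, and to Talagrand [Tal89] for $e^{x^\alpha}-1$, $0<\alpha\le1$. The case of $\Psi_\beta$ is the main theorem of [CGL]. Adamczak and Kutek [AK23, Theorem 3.2] proved that it holds with some $A$ and $C$ if and only if $\psi=\ln(1+\Psi)$ satisfies

$$\psi(su)\le K\big(s\ln(1+s)+s\psi(u)\big)\qquad\text{for some }K\text{ and all }s,u\ge K.$$

The proofs in [Tal89, CGL, AK23] use symmetrization and isoperimetry, and they do not identify $A$. Related estimates in rearrangement invariant spaces, also up to multiplicative constants, are in [HMS01, AS10].

Exact results are known for the neighbouring Rosenthal inequalities for real variables, where Poisson laws are often extremal. See [Ute85, Pin15], and [IS01, Sch07, CET22] for powers of sums of nonnegative variables. For martingales, the good-λ method [Bur73] gives Orlicz inequalities under the doubling condition $\Psi(2x)\le K\Psi(x)$, which $\Psi_\beta$ does not satisfy.

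### 1.4. Our contribution

We improve [CGL, Theorem 2.1] in two directions that are not covered by [AK23]. First, we find the optimal leading constant in (1.1) for every $\beta>1$. Second, we treat arbitrary adapted sequences, with $\mathbb E|S_M|$ replaced by

$$\max_{0\le i<M}\big\|\,\mathbb E[\,|S_M-S_i|\mid\mathcal F_i]\,\big\|_\infty .$$

For independent centered summands this quantity equals $\mathbb E|S_M|$. The outcome for $\Psi_\beta$ is as follows.

| | $1<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| independent summands | $A=1$ works | every $A>1$, but not $A=1$ | every $A>1$, but not $A=1$ |
| adapted summands | $\inf A=1$ | $\inf A=1/(1-e^{-1/2})$ | no finite $A$ |

The table comes from three results on general Young functions. Theorem 2.1 is a criterion for $A=1$. Theorem 2.2 identifies the extremal law for a class that contains the powers $p\ge2$, all the $\Psi_\beta$ and Talagrand's exponential functions. Theorem 2.4 is the counterpart of the Adamczak–Kutek characterization for dependent summands.

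### 1.5. Outline

Section 2 presents two examples that explain the role of $\beta=2$, and then states the results. Section 3 contains the proofs, which use neither symmetrization nor isoperimetry. The letters $C$ and $K$ denote constants that do not depend on $B$, on $M$ or on the summands. In the proofs, $C$ may change from line to line.

## 2. Motivating examples and main results

### 2.1. Orlicz norm properties

We use the following standard facts about a Young function $\Psi$.

(i) $\|Y\|_\Psi\le1$ if and only if $\mathbb E\Psi(|Y|)\le1$. If $\mathbb E\Psi(|Y|)\le c$ with $c\ge1$, then $\|Y\|_\Psi\le c$.

(ii) $\Psi(ax)\le a\Psi(x)$ for $0\le a\le1$, and $\Psi(x)+h\Psi'(x)\le\Psi(x+h)$ for $h\ge-x$. In particular $\Psi(x)\le x\Psi'(x)$.

(iii) $\mathbb P(|Y|\ge t)\le 2/(1+\Psi(t/\|Y\|_\Psi))$.

(iv) For independent centered summands and $I\subset[M]$, Jensen's inequality gives $\|\sum_{m\in I}Y_m\|_\Psi\le\|S_M\|_\Psi$.

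All the inequalities of the form (1.1) are encoded in the function

$$T_\Psi(\delta)=\sup\big\{\|S^*\|_\Psi:\ \|Y^*\|_\Psi\le1,\ \mathbb E|S_M|\le\delta\big\},$$

where the supremum is over all $B$, all $M$ and all independent centered summands. By homogeneity, (1.1) holds if and only if $T_\Psi(\delta)\le A+C\delta$ for all $\delta>0$. Only small $\delta$ matter for $A$:

(v) If $T_\Psi(\delta)\le A+C\delta$ for $\delta\le\delta_0$, then (1.1) holds with constants $A$ and $C+A/\delta_0$.

To see this, divide the summands by $\max(\|Y^*\|_\Psi,\mathbb E|S_M|/\delta_0)$.

### 2.2. Motivating examples

#### 2.2.1. Two independent jumps of the same size

Take $x\ge1$ with $p:=1/\Psi(x)\le1$. Let $Y_1,Y_2$ be independent, equal to each of $x$ and $-x$ with probability $p/4$, and zero otherwise. Then $\|Y^*\|_\Psi\le1$ and $\mathbb E|S_2|\le px$. Moreover, $|S_2|$ equals $x$ with probability $p-p^2/2$, and $2x$ with probability $p^2/8$.

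Suppose that $\|S_2\|_\Psi\le\|Y^*\|_\Psi+C\,\mathbb E|S_2|$, and put $u=x/(1+Cpx)$. By (i) and (ii),

$$\frac{p^2}8\Psi(2u)\le1-\Big(p-\frac{p^2}2\Big)\Psi(u)\le p(x-u)\Psi'(x)+\frac p2 .$$

Consequently

$$0\le x-u\le\frac{Cx^2}{\Psi(x)}\qquad\text{and}\qquad\Psi(2u)\le(8C+4)\,x^2\Psi'(x). \tag{2.1}$$

This singles out the ratio

$$R_\Psi(x)=\frac{\Psi(2x)}{x^2\Psi'(x)} .$$

As $L=\ln x\to\infty$, we have $\ln\Psi_\beta(x)=L^\beta+o(1)$ and $x\Psi_\beta'(x)/\Psi_\beta(x)\sim\beta L^{\beta-1}$. Hence

$$R_{\Psi_\beta}(x)\sim\frac{\exp\big((L+\ln2)^\beta-L^\beta-L\big)}{\beta L^{\beta-1}} . \tag{2.2}$$

This tends to $0$ if $\beta<2$. It tends to infinity if $\beta\ge2$, the case $\beta=2$ following from $2\ln2>1$.

#### 2.2.2. A ladder of dependent jumps

Under dependence, each jump can trigger a larger one. Let $\Phi$ be a second Young function. For a sequence adapted to a filtration $(\mathcal F_i)_{0\le i\le M}$, define

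$$\sigma_\Phi=\inf\Big\{c>0:\ \mathbb E\big[\Phi(|S_M-S_i|/c)\mid\mathcal F_i\big]\le1\ \text{a.s. for }0\le i<M\Big\}.$$

This is a conditional norm of bounded mean oscillation type. For independent centered summands with their natural filtration, (iv) gives $\sigma_\Phi=\|S_M\|_\Phi$.

Fix an integer $n\ge1$ and $\theta,\delta\in(0,1]$. Take $x$ so large that $r:=1/(2\Phi(nx/\delta))\le1/3$, and let $0<p\le r^n$. Let $\xi_1,\dots,\xi_n$ be independent symmetric variables in $\{-1,0,1\}$, with $\mathbb P(\xi_1=1)=pr^{1-n}$ and $\mathbb P(\xi_m=1)=r$ for $m\ge2$. Then

$$Y_m=\theta^{\,n-m}x\,\xi_m\,\mathbf 1\{\xi_1=\dots=\xi_{m-1}=1\},\qquad m\in[n],$$

are bounded martingale differences for the filtration of $(\xi_m)$. They satisfy

$$\sigma_\Phi\le\delta,\qquad \mathbb E\Psi(Y^*)\le2p\sum_{i=0}^{n-1}r^{-i}\Psi(\theta^ix),\qquad\|S_n\|_\Psi\ge\frac{x}{\Psi^{-1}(1/p)}\sum_{i=0}^{n-1}\theta^i . \tag{2.3}$$

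The first bound holds because $|S_n-S_i|\le nx\mathbf 1\{\xi_{i+1}\ne0\}$. The second holds because $\mathbb P(Y_{n-i}\ne0)=2pr^{-i}$. The third holds because all the $\xi_m$ equal $1$ with probability $p$.

### 2.3. Inequalities for independent summands

The first result says that the two-jump example is the only obstruction to $A=1$.

**Theorem 2.1 (Talagrand inequality with leading constant one).** *Let $\Psi$ be a Young function.*

1. *If $\sup_{x\ge1}R_\Psi(x)<\infty$, there is a constant $C$ such that all independent centered $Y_1,\dots,Y_M$ satisfy*
$$\|Y^*\|_\Psi-C\,\mathbb E|S_M|\ \le\ \|S_M\|_\Psi\ \le\ \|S^*\|_\Psi\ \le\ \|Y^*\|_\Psi+C\,\mathbb E|S_M| . \tag{2.4}$$
2. *Assume that $\liminf_{x\to\infty}\Psi(x)/x^2>0$. If $\|S_2\|_\Psi\le\|Y^*\|_\Psi+C\,\mathbb E|S_2|$ for some $C$ and all pairs of i.i.d. bounded symmetric real variables, then $\sup_{x\ge1}R_\Psi(x)<\infty$.*

*In particular, (2.4) holds for $\Psi_\beta$ if and only if $\beta<2$.*

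The first part also covers $L_p$ for every $p\ge1$. When (2.4) fails, we can still compute $T_\Psi$ under a smoothness assumption. Call $\Psi$ *regular* if, on some half-line $[x_0,\infty)$, it is $C^3$ with $\Psi''>0$, and the function $g=\Psi'''/\Psi''$ satisfies

$$g\ge0,\qquad g\text{ is non-increasing},\qquad x\mapsto xg(x)\text{ is non-decreasing}. \tag{2.5}$$

**Proposition 2.1.** *The functions $\Psi_\beta$ for $\beta>1$ and $x^p$ for $p\ge2$ are regular. So is any Young function equal to $e^{x^\alpha}-1$ for large $x$, where $0<\alpha\le1$.*

For regular $\Psi$ and small $\delta>0$, let $x_\delta$ be the unique positive solution of $\Psi(x)/x=1/\delta$. Let $N_\lambda$ denote a Poisson variable of mean $\lambda$, and set

$$\pi_\Psi(\delta)=\big\|x_\delta\,N_{1/\Psi(x_\delta)}\big\|_\Psi .$$

**Theorem 2.2 (The Poisson law is extremal).** *For every regular $\Psi$, there are $C,\delta_0>0$ such that*

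$$1\le\pi_\Psi(\delta)\le T_\Psi(\delta)\le(1+C\delta)\,\pi_\Psi(\delta),\qquad0<\delta\le\delta_0 .$$

For $\Psi_\beta$ with $\beta\ge2$, the error $C\delta$ is negligible compared with $\pi_\Psi(\delta)-1$. This gives exact asymptotics.

**Corollary 2.3 (Sharp Talagrand inequality for $\beta\ge2$).** *Let $\beta\ge2$. Then*

$$T_{\Psi_\beta}(\delta)-1\sim\tfrac12\,\delta\,R_{\Psi_\beta}(x_\delta)\qquad\text{as }\delta\to0. \tag{2.6}$$

*For every $\varepsilon>0$, independent centered summands satisfy*

$$\|S^*\|_{\Psi_\beta}\le(1+\varepsilon)\|Y^*\|_{\Psi_\beta}+C_\beta(\varepsilon)\,\mathbb E|S_M| .$$

*As $\varepsilon\to0$, the smallest possible $C_\beta(\varepsilon)$ satisfies*

$$\ln C_\beta(\varepsilon)\sim c_\beta\Big(\ln\frac1\varepsilon\Big)^{1-1/\beta},\qquad\text{where } c_2=2\ln2-1\ \text{ and }\ c_\beta=\beta\ln2\ \text{ for }\beta>2 .$$

In the log-normal case, put $\Lambda=\ln(1/\delta)$. Then $\ln x_\delta=\sqrt\Lambda+\frac12+o(1)$, and (2.2) turns (2.6) into

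$$T_{\Psi_2}(\delta)-1\sim\frac{e^{(\ln2)^2-1/2}}{2}\cdot\frac{\delta}{\sqrt\Lambda}\,e^{(2\ln2-1)\sqrt\Lambda}.$$

Theorem 2.2 also sharpens Talagrand's original inequality. For $e^{x^\alpha}-1$ with $\alpha<1$, made convex as in Proposition 2.1, the proof of (2.6) applies and gives $T_\Psi(\delta)-1=\delta^{2-2^\alpha+o(1)}$. For $\Psi(x)=e^x-1$, a direct computation gives $\pi_\Psi(\delta)=x_\delta/\ln(1+(e^{x_\delta}-1)\ln2)$, which tends to $1$. By (v), every $A>1$ works in both cases.

### 2.4. Inequalities for dependent summands

Let $A^*(\Psi,\Phi)\in[0,\infty]$ be the infimum of the numbers $A\ge0$ for which there is a $C$ such that

$$\|S^*\|_\Psi\le A\,\|Y^*\|_\Psi+C\,\sigma_\Phi \tag{2.7}$$

for all finite adapted sequences in all separable Banach spaces. No centering or martingale property is assumed. For $\Phi(x)=x$, the inequality (2.7) contains (1.1).

**Theorem 2.4 (Talagrand inequality without independence).** *Let $\Psi$ and $\Phi$ be Young functions.*

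1. *$A^*(\Psi,\Phi)$ is finite if and only if there are $K>0$ and an integer $k\ge1$ such that*
$$\Psi(2x)\le\Phi(Kx)^k\,\Psi(x)\qquad\text{for all large }x. \tag{2.8}$$
2. *Suppose that there is $\kappa\in[0,\infty)$ such that, for all $K\ge1$ and $\theta\in(0,1)$, as $x\to\infty$,*
$$\frac{\Psi(x)}{\Phi(Kx)}\to\infty\qquad\text{and}\qquad\frac{\ln\Psi(x)-\ln\Psi(\theta x)}{\ln\Phi(Kx)}\to\kappa\ln\frac1\theta . \tag{2.9}$$
*Then $A^*(\Psi,\Phi)=1/(1-e^{-1/\kappa})$, with the convention $e^{-1/0}=0$.*

*Both assertions remain true if (2.7) is only required for bounded real martingales, with $S_M$ in place of $S^*$.*

For $\Phi(x)=x$, condition (2.8) says that $\Psi(2x)/\Psi(x)$ grows at most polynomially. By iteration, this forces $\Psi(x)\le\exp(C\ln^2x)$ for large $x$. Thus log-normal growth is the limit among all Young functions, and not only among the $\Psi_\beta$.

**Corollary 2.5 (Dependent β-heavy tailed summands).** *Let $\beta>1$, $q\ge1$ and $1\le\gamma<\beta$. Then*

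$$A^*(\Psi_\beta,x^q)=\begin{cases}1,&\beta<2,\\ \dfrac1{1-e^{-q/2}},&\beta=2,\\ \infty,&\beta>2,\end{cases}\qquad\quad A^*(\Psi_\beta,\Psi_\gamma)=\begin{cases}1,&\beta<\gamma+1,\\ \dfrac1{1-e^{-1/\beta}},&\beta=\gamma+1,\\ \infty,&\beta>\gamma+1.\end{cases}$$

The second formula implies [CGL, Theorem 2.1] for every $\beta$. Indeed, for independent centered summands it bounds $\|S_M\|_{\Psi_\beta}$ in terms of $\|Y^*\|_{\Psi_\beta}$ and $\|S_M\|_{\Psi_\gamma}$, where $\gamma=\max(1,\beta-1)$. Finitely many iterations bring $\gamma$ down to $1$.

As an application, let $1<\beta\le2$ and let $(Y_m)$ be martingale differences in a Hilbert space, with $\mathbb E[|Y_m|^2\mid\mathcal F_{m-1}]\le v^2$ and $\|Y_m\|_{\Psi_\beta}\le\mu$. Then $\sigma_\Phi\le v\sqrt M$ for $\Phi(x)=x^2$. The maximal inequality [CGL, Theorem 2.2], which needs no independence, states that $\|Y^*\|_{\Psi_\beta}\le C\mu\Psi_\beta^{-1}(M)$. Corollary 2.5 and (iii) therefore give

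$$\mathbb P\Big(\frac{S^*}M\ge\varepsilon\Big)\le2\exp\Bigg(-\bigg(\ln\Big(1+\frac{\varepsilon M}{C\big(v\sqrt M+\mu\Psi_\beta^{-1}(M)\big)}\Big)\bigg)^{\beta}\Bigg).$$

This extends the concentration inequality [CGL, Corollary 2.3] to such martingales.

## 3. Proofs

### 3.1. Proof of Theorem 2.1

#### 3.1.1. Preliminary results

The first lemma is a conditional form of the stopping time argument of [Bur73, HJ74].

**Lemma 3.1.** *Consider an adapted sequence with $\sigma_\Phi\le\delta$. For $s,y\ge0$, $u>0$ and every integer $k\ge1$,*

$$\mathbb P\big(S^*>s+k(y+u),\ Y^*\le y\big)\le\Phi\Big(\frac u{2\delta}\Big)^{-k}\,\mathbb P(S^*>s).$$

*Proof.* Put $c=\Phi^{-1}(1)$ and $q=1/\Phi(u/(2\delta))$. We may assume $u\ge2c\delta$, since otherwise $q>1$. By Jensen's inequality, $\mathbb E[|S_M-S_j|\mid\mathcal F_j]\le c\delta\le u/2$. So for $i\le j$,

$$|S_j-S_i|\le\mathbb E[\,|S_M-S_i|\mid\mathcal F_j]+u/2 .$$

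Hence $|S_j-S_i|>u$ implies $\mathbb E[\Phi(|S_M-S_i|/\delta)\mid\mathcal F_j]\ge1/q$. Doob's inequality, applied conditionally on $\mathcal F_i$, gives

$$\mathbb P\Big(\max_{j\ge i}|S_j-S_i|>u\ \Big|\ \mathcal F_i\Big)\le q. \tag{3.1}$$

For $l\ge0$, let $\tau_l$ be the first $j$ with $|S_j|>s+l(y+u)$. Let $E_l$ be the event that $\tau_l$ exists and that $|Y_m|\le y$ for all $m\le\tau_l$. Then $E_{l+1}\subset E_l$, and on $E_l$ we have $|S_{\tau_l}|\le s+l(y+u)+y$. Therefore $|S_{\tau_{l+1}}-S_{\tau_l}|>u$ on $E_{l+1}$.

Since $E_l\cap\{\tau_l=i\}\in\mathcal F_i$, (3.1) gives $\mathbb P(E_{l+1})\le q\,\mathbb P(E_l)$. The event in the lemma is contained in $E_k$, and $E_0\subset\{S^*>s\}$. ∎

Next we separate the large summands from the small ones, as in [HJ74, HMS01]. What matters here is that this can be done with errors of order $\delta$.

**Lemma 3.2.** *Let $(Y_m)$ be independent and centered, with $\mathbb E|S_M|\le\delta\le1/6$. Put $X_m=|Y_m|\mathbf 1\{|Y_m|>6\delta\}$ and $Z=\sum_mX_m$.*

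1. *For $t>3\delta$, we have $\sum_m\mathbb E[|Y_m|\mathbf 1\{|Y_m|>t\}]\le\delta/(1-3\delta/t)$. In particular $\mathbb EZ\le2\delta$.*
2. *If $\|Y^*\|_\Psi\le1$, then $\sum_m\mathbb E\Psi(X_m)\le1+C\delta$.*
3. *If $\|S_M\|_\Psi\le1$, then $\|Y^*\|_\Psi\le1+C\delta$.*
4. *If $\Psi(x)\le Ke^{Kx}$ for all $x$, then $\|S^*\|_\Psi\le\|Z\|_\Psi+C\delta$.*

*Proof.* Let $D_m=\{|Y_m|>t\}$ and $G_m=\bigcap_{j\ne m}D_j^c$. The events $D_m\cap G_m$ are disjoint. Doob's inequality and $Y^*\le2S^*$ give $\mathbb P(G_m)\ge1-2\delta/t$. By (iv), $\mathbb E|S_M-Y_m|\le\delta$.

*Item 1.* By independence and Markov's inequality,

$$\mathbb E[|S_M|\mathbf 1_{D_m\cap G_m}]\ge\mathbb E[|Y_m|\mathbf 1_{D_m}]\,\mathbb P(G_m)-\delta\,\mathbb P(D_m)\ge\Big(1-\frac{3\delta}t\Big)\mathbb E[|Y_m|\mathbf 1_{D_m}].$$

Now sum over $m$.

*Item 2.* Take $t=1$. Then $1\ge\mathbb E\Psi(Y^*)\ge(1-2\delta)\sum_m\mathbb E[\Psi(X_m)\mathbf 1_{D_m}]$. Outside $D_m$ we have $\Psi(X_m)\le\Psi(1)X_m$, and these terms contribute at most $2\Psi(1)\delta$ in total.

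*Item 3.* Take $t=1$ and $a=1-2\delta$. Given $Y_m$ and the event $G_m$, the mean of $|S_M|$ is at least $|Y_m|-\delta/\mathbb P(G_m)$, which is at least $a|Y_m|$ on $D_m$. Jensen's inequality gives

$$1\ge\mathbb E\Psi(|S_M|)\ge a\sum_m\mathbb E[\Psi(a|Y_m|)\mathbf 1_{D_m}].$$

Since $\mathbb EY^*\le6\delta+\mathbb EZ\le8\delta$, we obtain $\mathbb E\Psi(aY^*)\le1/a+8\Psi(1)\delta$. We conclude by (i).

*Item 4.* Let $W_m=Y_m\mathbf 1\{|Y_m|\le6\delta\}$ and $Q=\max_j|W_1+\dots+W_j|$, so that $S^*\le Z+Q$. For each $i$, we have $\mathbb E|\sum_{m>i}W_m|\le\delta+\mathbb EZ\le3\delta$. Apply Lemma 3.1 to the independent sequence $(W_m)$, with $\Phi(x)=x$, with $3\delta$ in place of $\delta$, and with $s=0$, $y=6\delta$, $u=18\delta$. It gives $\mathbb P(Q>24k\delta)\le3^{-k}$. Thus $\mathbb Ee^{Q/(24\delta)}$ is bounded by an absolute constant, and (i) yields $\|Q\|_\Psi\le C\delta$. ∎

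**Lemma 3.3.** *If $\Psi(3x/2)\le Kx^2\Psi'(x)$ for large $x$, then $\Psi'(y)\le18K\Psi(y)$ for large $y$.*

*Proof.* Use (ii) twice, and the assumption at $x=3y/4$:

$$\frac y8\Psi'(y)\le\Psi\Big(\frac{9y}8\Big)\le\frac{9K}{16}y^2\,\Psi'\Big(\frac{3y}4\Big)\le\frac{9K}4\,y\,\Psi(y).\qquad∎$$

#### 3.1.2. Completion of the proof

Assume first that $K:=\sup_{x\ge1}R_\Psi(x)$ is finite.

▷ **Two summands.** For all $x>0$ we have $\Psi(2x)/x\le Kx\Psi'(x)+\Psi(2)$. For $0\le y\le x$, convexity gives

$$\Psi(x+y)\le\Psi(x)+\frac yx\Psi(2x)\le\Psi(x)+Kxy\Psi'(x)+\Psi(2)y .$$

Exchanging $x$ and $y$ when $y>x$, we find that for all $x,y\ge0$,

$$\Psi(x+y)\le\big[\Psi(x)+Kxy\Psi'(x)\big]+\big[\Psi(y)+Kxy\Psi'(y)\big]+\Psi(2)y .$$

Substitute independent integrable variables $U,V\ge0$ for $x,y$. Integrate out $V$ in the first bracket and $U$ in the second, and then use (ii). The cross terms become dilations:

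$$\mathbb E\Psi(U+V)\le\mathbb E\Psi\big((1+K\mathbb EV)U\big)+\mathbb E\Psi\big((1+K\mathbb EU)V\big)+\Psi(2)\,\mathbb EV. \tag{3.2}$$

▷ **Iteration.** Suppose that $\|Y^*\|_\Psi\le1$ and $\mathbb E|S_M|\le\delta\le1/6$. With $X_m$ as in Lemma 3.2, put $Z_m=X_1+\dots+X_m$ and $a_m=\exp(-K\mathbb EZ_m)\le1$. Apply (3.2) to $U=a_mZ_{m-1}$ and $V=a_mX_m$. Since

$$(1+K\mathbb EV)a_m\le e^{K\mathbb EX_m}a_m=a_{m-1},\qquad(1+K\mathbb EU)a_m\le e^{K\mathbb EZ_{m-1}}a_m\le1,$$

we obtain

$$\mathbb E\Psi(a_mZ_m)\le\mathbb E\Psi(a_{m-1}Z_{m-1})+\mathbb E\Psi(X_m)+\Psi(2)\,\mathbb EX_m .$$

Sum over $m$ and use items 1 and 2 of Lemma 3.2. This gives $\mathbb E\Psi(e^{-2K\delta}Z)\le1+C\delta$, so $\|Z\|_\Psi\le1+C\delta$.

By Lemma 3.3, $\Psi$ grows at most exponentially. Item 4 of Lemma 3.2 then yields $T_\Psi(\delta)\le1+C\delta$, and the upper bound in (2.4) follows from (v). The lower bound follows from item 3, after dividing the summands by $\max(\|S_M\|_\Psi,6\,\mathbb E|S_M|)$.

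▷ **Necessity.** Under the assumptions of part 2, (2.1) holds for all large $x$, and $x-u$ stays bounded. In particular $2u\ge3x/2$ for large $x$, so Lemma 3.3 applies. It shows that $\ln\Psi$ is Lipschitz near infinity. Hence $\Psi(2x)/\Psi(2u)$ is bounded, and (2.1) bounds $R_\Psi$ near infinity. On bounded subsets of $[1,\infty)$, $R_\Psi$ is bounded because $\Psi'(1)>0$.

The assertion about $\Psi_\beta$ follows from (2.2). ∎

### 3.2. Proof of Theorem 2.2

#### 3.2.1. Preliminary results

We first modify $\Psi$ so that (2.5) holds everywhere. Extend $g$ to $[0,x_0]$ by the constant $g(x_0)$, and define $H$ by

$$H(0)=H'(0)=0,\qquad H''(v)=\Psi''(x_0)\exp\Big(\int_{x_0}^vg\Big).$$

Then $H$ is a $C^3$ Young function, and $g=H'''/H''$ satisfies (2.5) on $[0,\infty)$. The difference $\Psi'-H'$ is constant on $[x_0,\infty)$, hence bounded. Therefore

$$|\Psi(v)-H(v)|\le Cv,\qquad v\ge0. \tag{3.3}$$

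Integrating $H'''\le g(x_0)H''$ twice gives $H'(v)\le H''(0)v+g(x_0)H(v)$. Since $v\le C(1+\Psi(v))$, it follows that $\Psi'\le K(1+\Psi)$ for some $K$. Thus

$$1+\Psi(v+w)\le e^{Kw}\big(1+\Psi(v)\big),\qquad v,w\ge0. \tag{3.4}$$

In particular, $\pi_\Psi(\delta)$ is finite and item 4 of Lemma 3.2 applies.

For a finite measure $\nu$ on $[0,\infty)$, let $Z_\nu$ be the sum of the points of a Poisson process with intensity $\nu$. The next lemma extends to $H$ the extremal property known for powers [IS01, Sch07, CET22]. Its proof uses the classical tangent function method for moment problems.

**Lemma 3.4.** *Let $x,\lambda>0$ and $0<a\le1$. If $\int v\,d\nu(v)\le\lambda x$ and $\int H\,d\nu\le\lambda H(x)$, then*

$$\mathbb EH(aZ_\nu)\le\mathbb EH(axN_\lambda).$$

*Proof.* Fix $z\ge0$ and put $F(v)=H(z+av)-H(z)$. The ratio $r=F''/H''$ is positive. It is non-increasing, because (2.5) gives

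$$(\ln r)'(v)=ag(z+av)-g(v)\le ag(av)-g(v)\le0 .$$

Define

$$\alpha_2=\frac{\int_0^xv\,r(v)H''(v)\,dv}{\int_0^xvH''(v)\,dv},\qquad\alpha_1=F'(x)-\alpha_2H'(x),\qquad J(v)=\alpha_1v+\alpha_2H(v)-F(v).$$

Then $J(0)=J'(x)=0$. Also $xJ'(x)-J(x)=\int_0^xvJ''(v)\,dv=0$, so $J(x)=0$.

We have $\alpha_2=r(v_0)>0$ for some $v_0\in[0,x]$, and $J''=(\alpha_2-r)H''$. On $[v_0,\infty)$, the function $J$ is convex with a double zero at $x$, so it is nonnegative. On $[0,v_0]$, it is concave and nonnegative at both ends. Hence $J\ge0$ everywhere. This forces $J'(0)\ge0$, that is, $\alpha_1\ge F'(0)\ge0$. Consequently

$$\int F\,d\nu\le\alpha_1\lambda x+\alpha_2\lambda H(x)=\lambda F(x).$$

Add atoms at $0$ to $\nu$ and to the point mass $\lambda$ at $x$, so that both measures have the same total mass $L$. Let $V$ and $V'$ have the corresponding normalized laws. The last display says that

$$\mathbb EH(z+aV)\le\mathbb EH(z+aV')\qquad\text{for every }z\ge0.$$

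In law, $Z_\nu$ and $xN_\lambda$ are sums of $N_L$ independent copies of $V$ and of $V'$ respectively. Condition on $N_L$ and replace the copies one at a time. ∎

#### 3.2.2. Completion of the proof

Let $\delta$ be small. Write $x=x_\delta$, $\lambda=1/\Psi(x)$ and $\pi=\pi_\Psi(\delta)$, so that $\lambda x=\delta$.

▷ **Lower bounds.** For $c<1$, (ii) gives $\mathbb E\Psi(xN_\lambda/c)\ge\lambda\Psi(x/c)>1$. So $\pi\ge1$.

Let $(e_m)$ be the canonical basis of $\ell_1$. Take $Y_m=x\xi_me_m$, where the $\xi_m$ are i.i.d. and symmetric in $\{-1,0,1\}$, with $\mathbb P(\xi_m\ne0)=\lambda/M$. Then $\|Y^*\|_\Psi\le1$ and $\mathbb E|S_M|=\delta$. The variable $|S_M|/x$ is binomial with parameters $M$ and $\lambda/M$. Letting $M\to\infty$, Fatou's lemma gives $T_\Psi(\delta)\ge\pi$.

▷ **Poissonization.** Now let $\|Y^*\|_\Psi\le1$ and $\mathbb E|S_M|\le\delta$. Take $X_m$ and $Z$ from Lemma 3.2, and let $\nu$ be the sum of the laws of the $X_m$. We use the classical domination by the accompanying compound Poisson law (compare [Ute85] and [Pin15, Section 2.1]):

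$$\|Z\|_\Psi\le\|Z_\nu\|_\Psi .$$

To check it, note that $f-f(0)$ is superadditive for every convex non-decreasing $f$ on $[0,\infty)$. So $\mathbb Ef(X_m)$ does not decrease when $X_m$ is replaced by the sum of $N_1$ independent copies of itself. Apply this to one summand at a time, with $f(v)=\Psi((z+v)/c)$.

We can write $Z_\nu=U+V$, where $U$ and $V$ are independent and collect the points in $[0,1]$ and in $(1,\infty)$ respectively.

▷ **Large points.** Lemma 3.2 and (3.3) give

$$\int_{(1,\infty)}v\,d\nu(v)\le\frac{\lambda x}{1-3\delta},\qquad\int H\,d\nu\le1+C\delta,\qquad\lambda H(x)\ge1-C\delta .$$

So there is $b\in[1,1+C\delta]$ such that the image of $\nu|_{(1,\infty)}$ under $v\mapsto v/b$ satisfies the assumptions of Lemma 3.4. Here we use $H(v/b)\le H(v)/b$. Apply that lemma with $a=1/\pi$, and use (3.3) on both sides:

$$\mathbb E\Psi\Big(\frac V{b\pi}\Big)\le\mathbb E\Psi\Big(\frac{xN_\lambda}\pi\Big)+C\delta\le1+C\delta .$$

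▷ **Small points.** Since $\int v\,d\nu(v)\le2\delta$,

$$\mathbb Ee^{KU}=\exp\int_{[0,1]}(e^{Kv}-1)\,d\nu(v)\le\exp\big(2\delta(e^K-1)\big)\le1+C\delta .$$

By (3.4), independence and $b\pi\ge1$, we get

$$1+\mathbb E\Psi\Big(\frac{Z_\nu}{b\pi}\Big)\le(1+C\delta)(2+C\delta).$$

Hence $\|Z\|_\Psi\le(1+C\delta)\pi$ by (i). Item 4 of Lemma 3.2 and $\pi\ge1$ finish the proof. ∎

### 3.3. Proof of Corollary 2.3

Let $\Psi=\Psi_\beta$. As before, put $x=x_\delta$ and $\lambda=1/\Psi(x)$, and let $\delta\to0$, so that $x\to\infty$.

▷ **Expansion of the Poisson norm.** Set $\rho=\Psi(2x)/\Psi(x)^2$ and $\ell(v)=v\Psi'(v)/\Psi(v)$. We use three facts, which also hold for $e^{v^\alpha}-1$ with $0<\alpha<1$.

- We have $\rho\to0$ and $\lambda=o(\rho)$.
- We have $\ell(x)\to\infty$, and $\ell(v)\sim\ell(x)$ whenever $v\sim x$.
- The function $\ln\Psi$ is concave near infinity. Indeed, $\ln(1+\Psi)$ is concave there, and $s\mapsto\ln(e^s-1)$ is increasing and concave.

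The last fact gives $\Psi(ky)\le\Psi(y)\big(\Psi(2y)/\Psi(y)\big)^{k-1}$ for large $y$ and all integers $k\ge1$. So, provided $d:=\lambda\Psi(2y)/\Psi(y)\le1$,

$$\mathbb E\Psi(yN_\lambda)=e^{-\lambda}\lambda\Psi(y)\Big(1+\frac d2+O(d^2)\Big).$$

Fix $t>0$ and take $y=x/(1+t\rho/\ell(x))$. Then

$$\Delta:=\ln\Psi(x)-\ln\Psi(y)=\int_y^x\ell(v)\frac{dv}v\sim t\rho .$$

By concavity, $0\le\ln\Psi(2x)-\ln\Psi(2y)\le2\Delta$, so $d\sim\rho$. Since $\lambda\Psi(y)=e^{-\Delta}$, we obtain

$$\mathbb E\Psi(yN_\lambda)=1+\big(\tfrac12-t+o(1)\big)\rho .$$

Taking $t$ on either side of $1/2$ shows that

$$\pi_\Psi(\delta)-1\sim\frac\rho{2\ell(x)}=\frac\delta2R_\Psi(x).$$

This quantity tends to $0$. By (2.2), $R_\Psi(x)\to\infty$, so the error $C\delta$ in Theorem 2.2 is negligible. This proves (2.6), and (v) shows that $C_\beta(\varepsilon)$ is finite.

▷ **Growth of $C_\beta(\varepsilon)$.** Put $w(\delta)=(T_\Psi(\delta)-1)/\delta$. Since $\ln x_\delta\sim(\ln(1/\delta))^{1/\beta}$, (2.2) and (2.6) give

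$$\ln w(\delta)\sim c_\beta\big(\ln(1/\delta)\big)^{1-1/\beta}. \tag{3.5}$$

By homogeneity, $T_\Psi(\delta)/\delta$ is non-increasing. So $w$ is bounded above on $[\delta_1,\infty)$ for every $\delta_1>0$. For small $\varepsilon$,

$$C_\beta(\varepsilon)=\sup_{\delta>0}\Big(w(\delta)-\frac\varepsilon\delta\Big)\ge w(\varepsilon)-1 .$$

Conversely, fix $\eta>0$. If $\varepsilon$ is small and $\delta<\varepsilon^{1+\eta}$, then (3.5) gives $\delta w(\delta)\le\delta^{1/(1+\eta)}<\varepsilon$, so such $\delta$ do not contribute to the supremum. Hence $C_\beta(\varepsilon)\le\sup_{\delta\ge\varepsilon^{1+\eta}}w(\delta)$. Apply (3.5) to both bounds and let $\eta\to0$. ∎

### 3.4. Proofs of Theorem 2.4 and Corollary 2.5

The factor gained in Lemma 3.1 improves as the level increases. The next lemma uses this gain in place of the doubling condition.

**Lemma 3.5.** *Suppose that $\Psi(t)\le\Phi(Kt)^k\Psi(\theta t)$ for large $t$, where $0<\theta<1$ and $k\ge1$ is an integer. Then $A^*(\Psi,\Phi)\le k/(1-\theta)$.*

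*Proof.* Let $\varepsilon>0$ and $A=k(1+2\varepsilon)/(1-\theta)$. By homogeneity, it suffices to find $\delta>0$ such that $\|Y^*\|_\Psi\le1$ and $\sigma_\Phi\le\delta$ imply $\|S^*\|_\Psi\le A$. Then (2.7) holds with $C=A/\delta$.

Let $W=\min(S^*/A,n)$, with $n\ge1$. Apply Lemma 3.1 with $s=\theta At$, $y=(1+\varepsilon)t$ and $u=\varepsilon t$, so that $s+k(y+u)=At$. For all $t>0$, it gives

$$\mathbb P(W>t)\le\mathbb P\big(Y^*>(1+\varepsilon)t\big)+h(t)\,\mathbb P(W>\theta t),\qquad h(t):=\min\Big(1,\Phi\Big(\frac{\varepsilon t}{2\delta}\Big)^{-k}\Big).$$

Integrating against $\Psi'(t)\,dt$ yields

$$\mathbb E\Psi(W)\le\frac1{1+\varepsilon}+\mathbb E\,I(W/\theta),\qquad I(v):=\int_0^vh(t)\Psi'(t)\,dt. \tag{3.6}$$

Put $\eta=\varepsilon/(3(1+\varepsilon))$ and $t_1=\Psi^{-1}(\eta)$. By the assumption and continuity, there is $L<\infty$ with $\Psi(t)\le L\,\Phi(Kt)^k\Psi(\theta t)$ for all $t\ge t_1$. If $4K\delta\le\varepsilon$, then (ii) gives $\Phi(Kt)\le(4K\delta/\varepsilon)\,\Phi(\varepsilon t/(4\delta))$. We can therefore choose $\delta$ so small that

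$$h(t/2)\,\Psi(t)\le\eta\,\Psi(\theta t)\qquad\text{for all }t\ge t_1 .$$

Split $(0,v]$ into the intervals $(2^{-j-1}v,2^{-j}v]$, $j\ge0$. Those with $2^{-j}v<t_1$ contribute at most $\Psi(t_1)=\eta$ to $I(v)$ in total. Since $h$ is non-increasing, each of the others contributes at most

$$h(2^{-j-1}v)\,\Psi(2^{-j}v)\le\eta\,\Psi(2^{-j}\theta v)\le2^{-j}\eta\,\Psi(\theta v).$$

Thus $I(v)\le\eta+2\eta\Psi(\theta v)$. As $W$ is bounded, (3.6) gives

$$(1-2\eta)\,\mathbb E\Psi(W)\le\frac1{1+\varepsilon}+\eta=1-2\eta .$$

Letting $n\to\infty$ gives $\|S^*\|_\Psi\le A$. ∎

▷ **Part 1 of Theorem 2.4.** If (2.8) holds, Lemma 3.5 applies with $\theta=1/2$.

Conversely, suppose that $\|S_M\|_\Psi\le A\|Y^*\|_\Psi+C\sigma_\Phi$ for all bounded real martingales. Use the ladder of Section 2.2.2 with $\theta=\delta=1$, an integer $n>2(A+C)$, $x$ large and $p=r^n/\Psi(x)$. By (2.3), $\mathbb E\Psi(Y^*)\le2r/(1-r)\le1$, and therefore $nx\le(A+C)\Psi^{-1}(1/p)$. It follows that

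$$\Psi(2x)\le\frac1p=\big(2\Phi(nx)\big)^n\Psi(x)\le\Phi(2nx)^n\,\Psi(x),$$

which is (2.8).

▷ **Part 2, upper bound.** If $e^{-1/\kappa}<\theta<1$, then (2.9) gives $\Psi(t)\le\Phi(t)\Psi(\theta t)$ for large $t$. Apply Lemma 3.5 with $k=1$, and let $\theta\downarrow e^{-1/\kappa}$.

▷ **Part 2, lower bound.** Suppose again that $\|S_M\|_\Psi\le A\|Y^*\|_\Psi+C\sigma_\Phi$ for all bounded real martingales. Fix $\delta\in(0,1]$.

First take the ladder with $n=1$ and $p=1/(2\Psi(x))$. By the first limit in (2.9), $p\le r$ for large $x$. Here $\|S_1\|_\Psi=\|Y^*\|_\Psi=1$, so $1\le A+C\delta$. Letting $\delta\to0$ settles the case $\kappa=0$.

Now let $\kappa>0$. Fix $n$ and $0<\theta<e^{-1/\kappa}$, and take $p=1/(2n\Psi(x))$. Since $\kappa\ln(1/\theta)>1$, (2.9) shows that for large $x$,

$$1\le\Psi(\theta^ix)\le r^i\,\Psi(x),\qquad0\le i\le n .$$

The case $i=n$ gives $p\le r^n$, so the ladder is well defined. The cases $i<n$ and (2.3) give $\|Y^*\|_\Psi\le1$.

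By (2.9) again, $\Psi(cx)/\Psi(x)\to\infty$ for every $c>1$. Hence $\Psi^{-1}(1/p)\sim x$. Letting $x\to\infty$ in (2.3), we get

$$1+\theta+\dots+\theta^{n-1}\le A+C\delta .$$

Let $\delta\to0$, then $n\to\infty$, then $\theta\uparrow e^{-1/\kappa}$. This gives $A\ge1/(1-e^{-1/\kappa})$ and completes the proof of Theorem 2.4. ∎

▷ **Corollary 2.5.** As $x\to\infty$,

$$\ln\Psi_\beta(x)-\ln\Psi_\beta(\theta x)\sim\beta(\ln x)^{\beta-1}\ln(1/\theta).$$

Moreover, $\ln\Phi(Kx)\sim q\ln x$ for $\Phi(x)=x^q$, and $\ln\Phi(Kx)\sim(\ln x)^\gamma$ for $\Phi=\Psi_\gamma$. Below the critical value of $\beta$, (2.9) holds with $\kappa=0$. At the critical value, it holds with $\kappa=2/q$ and $\kappa=\beta$ respectively. Above the critical value, (2.8) fails. ∎

### 3.5. Proof of Proposition 2.1

Suppose that, for large $x$, we can write $\ln\Psi''(x)=\varphi(L)$ with $L=\ln(c+x)$, $c\ge0$ and $0\le\varphi''\le\varphi'$. Then

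$$g(x)=\frac{\varphi'(L)}{c+x},\qquad g'(x)=\frac{\varphi''(L)-\varphi'(L)}{(c+x)^2},\qquad xg(x)=\frac x{c+x}\,\varphi'(L),$$

so (2.5) holds. It remains to check this condition in each case.

For $\Psi_\beta$, take $c=1$ and

$$\varphi(L)=L^\beta-2L+\ln\big(\beta^2L^{2\beta-2}-\beta L^{\beta-1}+\beta(\beta-1)L^{\beta-2}\big).$$

The first two derivatives of the logarithmic term are $O(L^{-1})$ and $O(L^{-2})$. Hence $\varphi'\sim\beta L^{\beta-1}$ and $\varphi''\sim\beta(\beta-1)L^{\beta-2}$.

In the other cases take $c=0$. For $x^p$, the function $\varphi$ is affine with slope $p-2\ge0$. For $e^x-1$, we have $\varphi(L)=e^L$. For $e^{x^\alpha}-1$ with $\alpha<1$,

$$\varphi(L)=e^{\alpha L}+(2\alpha-2)L+\ln\big(\alpha^2+\alpha(\alpha-1)e^{-\alpha L}\big),$$

so $\varphi'\sim\alpha e^{\alpha L}$ and $\varphi''\sim\alpha^2e^{\alpha L}$. In each case, $0\le\varphi''\le\varphi'$ for large $L$. ∎

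## 4. Conclusion

The log-normal exponent is critical for the Talagrand inequality in two ways. For independent centered summands and $\beta<2$, the sum and its largest term have the same $\Psi_\beta$-norm up to a multiple of $\mathbb E|S_M|$ (Theorem 2.1). From $\beta=2$ on, pairs of large summands create a bigger excess, whose worst case is given by a Poisson law (Theorem 2.2 and Corollary 2.3). For dependent summands, a conditional first moment suffices exactly up to $\beta=2$. Beyond that value, the weakest sufficient conditional norm on the scale $(\Psi_\gamma)$ is that of $\Psi_{\beta-1}$ (Theorem 2.4 and Corollary 2.5).

We have not optimized the constant $C$ in (2.4), and we do not claim that the infimum $A^*$ is attained.
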